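# Asymptotic Normality of the Differential Distance Correlation without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Shang (2025) proved that the differential distance correlation between a random vector $X\in\mathbb R^p$ and an independent variable $Y$ is asymptotically normal when $E\|X\|^4<\infty$. In this paper, we replace that assumption by necessary and sufficient conditions. Normality at rate $\sqrt n$ holds if and only if $E\|X\|<\infty$. Normality after some centering and scaling holds if and only if the smaller of two independent copies of $\|X\|$ has a slowly varying truncated second moment. The studentized coefficient is asymptotically standard normal if and only if a third condition holds, which lies strictly between these two. For Cauchy data, its limit is $N(0,1/2)$. We also give a tuning-free studentization that is valid whenever the coefficient is asymptotically normal, and we find the non-normal limits for all regularly varying laws of index $\alpha\in(0,1)$.

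## 1. Introduction

A dependence coefficient is most convenient for testing when its null distribution is simple. The distance correlation (Székely et al., 2007) characterizes independence, but its null limit is a weighted sum of chi-square variables with unknown weights. The rank coefficient of Chatterjee (2021) has a normal null limit, and Lin and Han (2022) and Kroll (2024) extended its normality to dependent variables. Gao and Li (2024) proved a null central limit theorem for a family of such coefficients with bounded kernels. Deb et al. (2020) did so for graph-based kernel coefficients, including one built on the Euclidean distance, under moment assumptions. Normal approximations for sums along a random permutation of a fixed array were given by Chao et al. (1996) and Liu et al. (2026).

Liu and Shang (2025) estimated the Euclidean measure of Deb et al. (2020) by sorting. Arrange an i.i.d. sample $\{(X_i,Y_i)\}_{i=1}^n$ so that $Y_{(1)}\le\dots\le Y_{(n)}$. Their differential distance correlation is
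$$
DDC_n=1-\frac{\sum_{i=1}^{n-1}\|X_{(i)}-X_{(i+1)}\|}{(n-1)\hat\Delta_n},\qquad \hat\Delta_n=\frac1{n(n-1)}\sum_{i\ne j}\|X_i-X_j\|.
$$
Their Theorem 3 states that if $X$ is non-degenerate, independent of $Y$, and $E\|X\|^4<\infty$, then
$$
\sqrt n\,DDC_n\xrightarrow{D}N\big(0,\;dVar(X)^2/\Delta^2\big),\tag{1}
$$
where $\Delta=E\|X_1-X_2\|$ and $dVar$ is the distance variance.

These results give sufficient conditions only. They do not tell us for which laws $DDC_n$ is asymptotically normal, when the resulting $p$-values are correct, or what happens otherwise.

In this paper, we answer the first two questions completely and the third for regularly varying laws. We start from an observation of Lyons (2013), sharpened by Janson (2019, Lemma 3.2 and Section 9): doubly centered distances are controlled by the *smaller* of two norms. Given this, extending (1) to a finite first moment is not difficult. The main work lies in the converse statements and in the infinite-mean case. There, two scales compete. The fluctuations of the numerator come from pairs of large observations that happen to be adjacent, so they see the tail down to probability $n^{-1/2}$. The denominator and the variance estimator see it down to probability $n^{-1}$.

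Section 2 states the results, and Section 3 works out examples. Section 4 discusses their scope, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Null Distribution of the Differential Distance Correlation

Throughout, $X$ is non-degenerate and independent of $Y$, and ties among the $Y_i$ are broken independently of the $X_i$. The sorted vectors are then i.i.d., so we write $X_i$ for $X_{(i)}$. We ignore the event that all $X_i$ coincide, whose probability tends to zero. No moments are assumed unless stated.

### 2.1. Definitions and Properties

**Definition 1.** Let $(\tilde d_{ij})$ be obtained from the matrix $(\|X_i-X_j\|)_{i,j\le n}$ by subtracting row and column means and adding the grand mean. Let $\mathcal V_n^2=n^{-2}\sum_{i,j}\tilde d_{ij}^{\,2}$, and put
$$
T_n=\frac{\sqrt n\,\hat\Delta_n\,DDC_n}{\mathcal V_n},\qquad 
\tilde T_n=\frac{(n-1)\hat\Delta_n\,DDC_n}{\big(\sum_{i<n}\tilde d_{i,i+1}^{\,2}\big)^{1/2}}.
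$$

The statistic $T_n$ uses the variance estimator of Liu and Shang (2025). Our alternative $\tilde T_n$ estimates the variance from adjacent pairs only.

**Definition 2.** Let $R=\|X\|$, $R_i=\|X_i\|$, $G(t)=P(R>t)$ and $q(s)=\inf\{t\ge0:G(t)\le1/s\}$. For $s$ large enough that $q(s)>0$, put
$$
H(t)=E(R_1\wedge R_2\wedge t)^2=2\int_0^t xG(x)^2dx,\qquad \Lambda(s)=H(q(s)),
$$
$$
m(s)=E[R\wedge q(s)],\qquad \eta(s)=\frac{q(s)}{s\sqrt{\Lambda(s)}}.
$$
We consider two conditions as $s\to\infty$:
$$
\text{(C1)}\quad \Lambda(2s)/\Lambda(s)\to1,\qquad\qquad \text{(C2)}\quad \Lambda(s^2)/\Lambda(s)\to1.
$$

Since $\Lambda$ is nondecreasing and $\Lambda\le(ER)^2$, a finite mean implies (C2), and (C2) implies (C1).

**Proposition 1.** *Condition (C1) is equivalent to $\eta(s)\to0$, and also to $t^2G(t)^2/H(t)\to0$ as $t\to\infty$.*

The last property is the classical criterion for $R_1\wedge R_2$, if non-constant, to lie in the domain of attraction of the normal law.

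### 2.2. Another Expression of $DDC_n$

We use the distance-induced kernel (Sejdinovic et al., 2013)
$$
k(x,y)=\tfrac12(\|x\|+\|y\|-\|x-y\|),\qquad 0\le k(x,y)\le\|x\|\wedge\|y\|.
$$
Write $k_{ij}=k(X_i,X_j)$ and $U_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(X_i,X_j)$, and put
$$
S_n=\sum_{i\le n}R_i,\quad D_n=\frac{n-1}2\hat\Delta_n,\quad W_n=\frac{R_1+R_n}2+\sum_{i<n}k_{i,i+1},\quad M_n=W_n-nU_n(k).
$$
For $t>0$, let $f_t(x)=E[k(x,X)\wedge t]$, $\mu_t=Ef_t(X)$, and
$$
h_t(x,y)=k(x,y)\wedge t-f_t(x)-f_t(y)+\mu_t,\quad v(t)=Eh_t(X_1,X_2)^2,\quad w(t)=E(k_{12}\wedge t)^2.
$$
Then $v(t)=w(t)-2Ef_t(X)^2+\mu_t^2\le w(t)\le H(t)$.

**Proposition 2.** *We have*
$$
DDC_n+\frac1{n-1}=\frac{M_n}{D_n},\qquad M_n=L_n(t)+J_n(t)-B_n(t)+e_n(t),\tag{2}
$$
*where*
$$
L_n(t)=\sum_{i<n}h_t(X_i,X_{i+1}),\quad J_n(t)=\sum_{i<n}(k_{i,i+1}-t)_+,\quad B_n(t)=nU_n\big((k-t)_+\big),
$$
*and $e_n(t)=O_p(\sqrt{H(t)})$ uniformly for $t$ bounded away from zero. Moreover,*
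$$
EL_n(t)^2=(n-1)v(t),\qquad P\big(J_n(q(\lambda\sqrt n))\ne0\big)\le\lambda^{-2}.
$$
*If $ER=\infty$, then $D_n/S_n\to1$ almost surely.*

**Proof.** The first identity follows from $\sum_{i<n}\|X_i-X_{i+1}\|=2(S_n-W_n)$ and $D_n=(n-1)(S_n/n-U_n(k))$. The second holds with
$$
e_n(t)=(R_1+R_n)/2+\mu_t-f_t(X_1)-f_t(X_n)-nU_n(h_t).
$$
The variables $h_t(X_i,X_j)$, $i<j$, are centered and orthogonal. This gives the claims on $e_n$ and $L_n$. Also $P(J_n(t)\neq0)\le nG(t)^2$.

Finally, $k_{ij}\le x+R_iI(R_j>x)$, so $(n-1)U_n(k)\le nx+S_n\,\#\{j:R_j>x\}/n$. If $ER=\infty$, then $S_n/n\to\infty$, and hence $\limsup (n-1)U_n(k)/S_n\le G(x)$ almost surely. Let $x\to\infty$. ∎

### 2.3. Asymptotic Normality

The following theorem is our main result.

**Theorem 1.**

(i) *$\sqrt n\,DDC_n$ converges to a non-degenerate normal law if and only if $E\|X\|<\infty$. In that case (1) holds.*

(ii) *$T_n\xrightarrow{D}N(0,1)$ if and only if (C2) holds.*

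(iii) *The following are equivalent:*

- (a) *Condition (C1) holds.*
- (b) *$(DDC_n-b_n)/a_n\xrightarrow{D}N(0,1)$ for some constants $a_n>0$ and $b_n$.*
- (c) *$DDC_n/A_n\xrightarrow{D}N(0,1)$ for some symmetric functions $A_n$ of $X_1,\dots,X_n$ with $P(A_n>0)\to1$.*

In (i), $dVar(X)^2$ is the second moment of the doubly centered distance, which is finite when $ER<\infty$. Statement (c) shows that outside (C1), no variance estimator based on the unordered $X_i$ can restore a standard normal limit.

The next theorem gives the normalizations. Let $\delta_n=\Delta/2$ if $ER<\infty$, and $\delta_n=m(n)$ otherwise. Let $v_n=v(q(\sqrt n))$ and $\tau_n^2=v_n/v(q(n))$.

**Theorem 2.** *Under (C1), $\limsup\tau_n\le1$, and each of*
$$
\frac{\sqrt n\,\delta_n}{\sqrt{v_n}}\,DDC_n,\qquad \frac{T_n}{\tau_n},\qquad \tilde T_n
$$
*converges in distribution to $N(0,1)$.*

Thus $\tilde T_n$ gives asymptotically exact $p$-values for every law under which $DDC_n$ is asymptotically normal. For these laws, the test based on $T_n$ keeps any asymptotic level below $1/2$, but it may be conservative.

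### 2.4. The Extension to Heavier Tails

Suppose that $G$ is regularly varying with index $-\alpha$, where $0<\alpha<1$, and that the law of $X/R$ given $R>t$ converges weakly to some $\nu$ as $t\to\infty$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\theta_j$ be i.i.d. with law $\nu$, independent of these points. Put $\xi_j=\Gamma_j^{-1/\alpha}\theta_j$ and $\Sigma_\alpha=\sum_j\|\xi_j\|$.

**Theorem 3.** *Under these assumptions, $\kappa=\lim_{t\to\infty}P(k_{12}>t)/G(t)^2$ exists and is positive.*

(i) *If $1/2<\alpha<1$, then*
$$\frac{q(n)}{q(\sqrt n)}DDC_n\xrightarrow{D}\frac{\zeta}{\Sigma_\alpha},$$
*where $\zeta$ is independent of $\Sigma_\alpha$ and $\log Ee^{iu\zeta}=\int_0^\infty(e^{iux}-1-iux)\,2\alpha\kappa x^{-2\alpha-1}dx$.*

(ii) *If $\alpha=1/2$ and $\beta_n=\kappa\int_{q(\sqrt n)}^{q(n)}G(x)^2dx$, then*
$$\frac{q(n)}{n\beta_n}DDC_n\xrightarrow{D}-\frac2\pi\chi_1^2.$$

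(iii) *If $\alpha<1/2$, then*
$$n\,DDC_n\xrightarrow{D}-1-\frac1{\Sigma_\alpha}\sum_{i\ne j}k(\xi_i,\xi_j).$$

*In all three cases, $T_n\to0$ in probability.*

Ratios of independent stable variables, as in (i), also arise for heavy-tailed sample autocorrelations (Davis and Resnick, 1986). Our proof of Theorem 3 follows the point process method used there.

## 3. Examples

**Example 1. The three conditions are different.** Let $G(t)\sim Ct^{-1}(\log t)^\gamma$, so that $\log q(s)\sim\log s$. Then $\Lambda(s)$ is bounded for $\gamma<-1/2$. It is asymptotic to a multiple of $\log\log s$ for $\gamma=-1/2$, and of $(\log s)^{2\gamma+1}$ for $\gamma>-1/2$. Theorems 1 and 2 give the following table.

| Range | Normal at rate $\sqrt n$ | $T_n\to N(0,1)$ | $\tilde T_n\to N(0,1)$ |
|---|---|---|---|
| $\gamma<-1$ | yes | yes | yes |
| $-1\le\gamma\le-1/2$ | no | yes | yes |
| $\gamma>-1/2$ | no | no | yes |

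If $X$ is real and symmetric, then $w=H/2$, because $k(x,y)=(|x|\wedge|y|)I(xy>0)$. In the last row $v\sim w$, by Part 1 of the proof of Theorem 2. Hence $T_n\xrightarrow{D}N(0,2^{-2\gamma-1})$, and every limiting variance in $(0,1)$ occurs.

**Example 2. Cauchy data.** For standard Cauchy $X$, we have $G(t)\sim2/(\pi t)$, $v_n\sim(2/\pi^2)\log n$ and $\delta_n\sim(2/\pi)\log n$. Therefore
$$
\sqrt{n\log n}\,DDC_n\xrightarrow{D}N(0,\tfrac12),\qquad T_n\xrightarrow{D}N(0,\tfrac12),\qquad\tilde T_n\xrightarrow{D}N(0,1).
$$
A one-sided test of nominal level 5% based on $T_n$ has limiting size about 1%.

## 4. Discussion

The conditions in Theorem 1 depend only on the law of $\|X\|$. The proofs of Theorems 1 and 2 never use the dimension, so both hold in any separable Hilbert space.

Our results concern a fixed law under independence, and they give no rates of convergence. Outside (C1), we identify the limits only under regular variation. We also do not claim that (C1) is necessary for the normality of $\tilde T_n$, whose denominator depends on the order of the sample.

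## 5. Conclusion

The fourth-moment assumption for the differential distance correlation can be replaced by three exact conditions. A finite mean governs the rate $\sqrt n$, (C2) governs the usual studentization, and (C1) governs normality itself. Studentizing by adjacent pairs works throughout (C1). For regularly varying tails of index below one, the limits are non-normal, with a further transition at index $1/2$.

## Appendix

We first collect some elementary bounds. We have $G(x)\le1/s$ for $x\ge q(s)$, $G(x)>1/s$ for $x<q(s)$, and $P(R\ge q(s))\ge1/s$. Also, $H(t)/t^2$ is nonincreasing, and $tG(t)\le\sqrt{H(t)}\le\int_0^tG$. Consequently, for $t\ge q(s)$ and $\lambda\ge1$,
$$
H(t)\le\Lambda(s)+\frac{t^2}{s^2},\qquad s^2H(t)\le \frac{t^2}{\eta(s)^2},\qquad \frac{\eta(s)}\lambda\le\eta(\lambda s)\le1,\tag{3}
$$
$$
\int_{q(s)}^\infty G^2\le\sum_{i\ge0}\frac{q(2^{i+1}s)}{(2^is)^2}.\tag{4}
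$$
For bounded symmetric $g\ge0$, Hoeffding's variance formula for U-statistics gives
$$
\operatorname{Var}U_n(g)\le4\,Eg(X_1,X_2)\Big(\frac{\sup_xEg(x,X)}n+\frac{\sup g}{n^2}\Big).\tag{5}
$$

**Lemma 1.** *For nonzero $x,y$, with $\theta_x=x/\|x\|$,*
$$k(x,y)\ge(\|x\|\wedge\|y\|)\big(1-\|\theta_x-\theta_y\|/2\big).$$
*If $Z,Z'$ are i.i.d. with norm at least $t>0$, then $P(k(Z,Z')>t/4)\ge1/9$. In particular,*
$$G(4t)^2/9\le P(k_{12}>t)\le G(t)^2.$$

**Proof.** If $\|x\|\ge\|y\|$, then $\|x-y\|\le\|x\|-\|y\|+\|y\|\,\|\theta_x-\theta_y\|$. This is the first claim. Since $E\|\theta_Z-\theta_{Z'}\|^2\le2$, Markov's inequality gives $P(\|\theta_Z-\theta_{Z'}\|\ge3/2)\le8/9$, which proves the second. For the last lower bound, condition on $R_1,R_2>4t$. ∎

### Proof of Proposition 1

All three properties hold when $R$ is bounded, so suppose it is not. By (3),
$$
\Lambda(2s)-\Lambda(s)\le4\eta(2s)^2\Lambda(2s).\tag{6}
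$$
Thus $\eta\to0$ implies (C1). Conversely, (C1) and monotonicity make $\Lambda$ slowly varying. For $\lambda>1$,
$$
\Lambda(s)-\Lambda(s/\lambda)\ge\frac{q(s)^2-q(s/\lambda)^2}{s^2}\ge\big(\eta(s)^2-\lambda^{-2}\big)\Lambda(s),
$$
so $\limsup\eta\le1/\lambda$ for every $\lambda$.

For the last equivalence, the choice $t=q(s)/2$ gives $\eta(s)^2\le4t^2G(t)^2/H(t)$. The choice $s=2/G(t)$ gives $q(s)>t$, and hence $t^2G(t)^2/H(t)\le4\eta(s)^2$. ∎

### Proof of Theorem 2

*Part 1: consequences of (C1).* We know that $\eta\to0$ and that $\Lambda$ is slowly varying. Since $q(s)\le s\sqrt{\Lambda(s)}$, we have $ER^r<\infty$ for all $0<r<1$. The bound $m(s)\le q(s)^{1-r}ER^r$ then gives $m(s)=s^{o(1)}$. From (4) and $\Lambda(2s)\le2\Lambda(s)$ for large $s$, and from $xG(x)\le\sqrt{H(x)}$, we obtain
$$
\int_{q(s)}^\infty G^2=o\big(\sqrt{\Lambda(s)}/s\big),\qquad E(R\wedge q(s))^2\le2q(s)\sqrt{\Lambda(s)}=o(s\Lambda(s)).\tag{7}
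$$
As $k_{12}\le R_1^{1/3}R_2^{2/3}$, the function $f(x)=Ek(x,X)$ is square integrable, and $f_{q(s)}\to f$ in $L^2$. Put $\mu=Ef(X)$.

We claim that, for $s'\ge s\to\infty$,
$$
v(q(s))\asymp\Lambda(s),\qquad\text{and}\qquad \frac{v(q(s'))}{v(q(s))}\to1\iff\frac{\Lambda(s')}{\Lambda(s)}\to1.\tag{8}
$$

Suppose first that $H$ is bounded. Then $v(q(s))\to v_\infty=E(k_{12}-f(X_1)-f(X_2)+\mu)^2$, and it suffices to show $v_\infty>0$. If $v_\infty=0$, then $\|x-y\|=u(x)+u(y)$ almost everywhere for some function $u$. Hence
$$\|x_1-x_2\|+\|x_3-x_4\|=\|x_1-x_3\|+\|x_2-x_4\|$$
almost everywhere, and by continuity for all points of the support of $X$. Taking $x_1=x_2\ne x_3=x_4$ gives a contradiction.

Suppose next that $H$ is unbounded. Lemma 1 gives, for $0\le a\le b$,
$$
\frac{H(4b)-H(4a)}{144}\le w(b)-w(a)\le H(b)-H(a).
$$
Thus $w\asymp H$ and $v=w+O(1)\sim w$. Since $H(4q(s))\sim\Lambda(s)$ by (3), the same display proves (8).

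In both cases $\limsup\tau_n\le1$, because $v(q(s))$ is asymptotic to a nondecreasing function.

*Part 2: the numerator.* Choose $\lambda_n\to\infty$ so slowly that $t_n=q(\lambda_n\sqrt n)$ satisfies $H(t_n)\sim\Lambda(\sqrt n)$ and $t_n^2=o(n\Lambda(\sqrt n))$. This is possible because both relations hold for each fixed $\lambda$. By (8), $v(t_n)\sim v_n$.

In (2), $J_n(t_n)=0$ with probability tending to one, and $e_n(t_n)=o_p(\sqrt{nv_n})$. By (7), $EB_n(t_n)=o(\sqrt{nv_n})$.

Row sums of a centered 1-dependent array satisfying Lindeberg's condition are asymptotically standard normal after division by their standard deviation (Orey, 1958; Janson, 2021, Theorem 1.1). The terms of $L_n(t_n)$ are bounded by $2t_n=o(\sqrt{nv_n})$, so this applies. Hence $M_n/\sqrt{nv_n}\xrightarrow{D}N(0,1)$.

*Part 3: the denominator.* We show that $D_n/(n\delta_n)\to1$ in probability. If $ER<\infty$, this is the law of large numbers for U-statistics. Otherwise, fix $\lambda\ge1$. Then
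$$
m(\lambda n)-m(n)\le q(\lambda n)/n\le\lambda\eta(\lambda n)m(\lambda n)=o(m(\lambda n)).
$$
So $\sum_i(R_i\wedge q(\lambda n))$ has mean asymptotic to $nm(n)$ and variance at most $nq(\lambda n)m(\lambda n)=o(n^2m(n)^2)$. It equals $S_n$ with probability at least $1-1/\lambda$. Let $\lambda\to\infty$ and use $D_n/S_n\to1$.

Since $\delta_n=o(\sqrt n)$, (2) now gives
$$
D_n\,DDC_n/\sqrt{nv_n}\xrightarrow{D}N(0,1),\tag{9}
$$
and the first limit follows.

*Part 4: the variance estimators.* Let $\bar k_i=n^{-1}\sum_jk_{ij}$ and $\bar k=n^{-1}\sum_i\bar k_i$. Then $\tilde d_{ij}=-2(k_{ij}-\bar k_i-\bar k_j+\bar k)$. We have
$$
n^{-1}\sum_i(\bar k_i-f(X_i))^2\to0\quad\text{in probability}.\tag{10}
$$
Indeed, the corresponding expression for $k\wedge t$ has mean $O(t^2/n)$. Since $(k_{ij}-t)_+\le t^{-1/12}R_i^{1/3}R_j^{3/4}$, the one for $(k-t)_+$ is at most $t^{-1/6}O_p(1)$, uniformly in $t$. Let $n\to\infty$ and then $t\to\infty$. In particular, $\bar k\to\mu$ in probability.

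Now take $t=q(\lambda n)$ with $\lambda\ge1$. With probability at least $1-1/\lambda$, all $k_{ij}\le t$. By (5) and (7), $U_n((k\wedge t)^2)$ has variance $o(\Lambda(n)^2)$, and its mean is $w(q(n))+o(\Lambda(n))$. The diagonal sum $n^{-2}\sum_i(R_i\wedge t)^2$ has mean $o(\Lambda(n))$ by (7). Letting $\lambda\to\infty$ and using (10), we get
$$
\frac{\mathcal V_n^2}4=\frac1{n^2}\sum_{i,j}k_{ij}^2-\frac2n\sum_i\bar k_i^2+\bar k^2=v(q(n))+o_p(\Lambda(n)).
$$
With (8) and (9), this proves $T_n/\tau_n\xrightarrow{D}N(0,1)$.

Finally, (10), the convergence $f_{t_n}\to f$ in $L^2$, and $P(J_n(t_n)=0)\to1$ give
$$\sum_{i<n}\big(\tilde d_{i,i+1}+2h_{t_n}(X_i,X_{i+1})\big)^2=o_p(n).$$
The sum $\sum_{i<n}h_{t_n}(X_i,X_{i+1})^2$ has mean $(n-1)v(t_n)$ and variance at most $12nt_n^2v(t_n)=o(n^2v_n^2)$. Therefore $\sum_{i<n}\tilde d_{i,i+1}^{\,2}=4nv_n(1+o_p(1))$, and (9) gives the limit of $\tilde T_n$. ∎

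### Proof of Theorem 1

The converse statements use the classical principle that a Poisson component has heavier tails than a normal law. We apply it conditionally on the unordered sample, by a switching argument.

**Lemma 2.** *Let $R$ be unbounded. Suppose that $(M_n-C_n)/A_n\xrightarrow{D}N(0,1)$, where $A_n,C_n$ are symmetric functions of the sample and $P(A_n>0)\to1$. Then $q(\lambda\sqrt n)/A_n\to0$ in probability for every $\lambda>0$.*

**Proof.** We may assume $\lambda\ge10$. Put $t=q(\lambda\sqrt n)\to\infty$ and $N=\lfloor\sqrt n/(2\lambda)\rfloor$. With probability tending to one, at least $N$ observations have norm at least $t$, and at most $n\sqrt{G(t/64)}=o(n)$ have norm above $t/64$. Fix such a sample, a set $\mathcal B$ of $N$ indices with norm at least $t$, and an integer $r\ge1$.

Let $M(\pi)$ be the value of $M_n$ when the sample is listed in the order $\pi$. Take $\pi$ uniformly at random. Independently, draw distinct $i_1,j_1,\dots,i_r,j_r$ uniformly from $\mathcal B$. Form $\pi'$ by removing each $j_l$ from $\pi$ and reinserting it directly after $i_l$. Let $\mathcal E$ be the event that:

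1. no two members of $\mathcal B$ are adjacent in $\pi$;
2. no chosen index is first or last in $\pi$, and all neighbors of chosen indices have norm at most $t/64$;
3. $\sum_lk_{i_lj_l}\ge rt/8$.

The first property fails with probability at most $N^2/n\le1/400$. The second fails with probability $o(1)$, uniformly over the samples considered.

For the third, let $\gamma_l\in[0,1]$ be one minus half the distance between the directions of $X_{i_l}$ and $X_{j_l}$. That distance has second moment at most $2N/(N-1)$, so $E\gamma_l\ge1/4$ once $N\ge9$. Hence $r^{-1}\sum_l\gamma_l\ge1/8$ with probability at least $1/7$. By Lemma 1, this implies the third property. Thus $P(\mathcal E)\ge1/8$ for large $n$.

On $\mathcal E$, the move removes at most $4r$ terms of $W_n$, each at most $t/64$, and it leaves $U_n(k)$ unchanged. So $M(\pi')-M(\pi)\ge rt/16$. Therefore $\pi$ or $\pi'$ belongs to
$$F=\{\sigma:|M(\sigma)-C_n|\ge rt/32\}.$$

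Given the chosen indices, $\pi'$ is uniform on $(n-r)!$ orderings. On $\mathcal E$, it contains exactly $r$ adjacent pairs from $\mathcal B$, so it determines the chosen pairs up to their order. Hence, for every $\sigma$ and large $n$,
$$
P(\pi'=\sigma,\ \mathcal E)\le\frac{r!\,(N-2r)!}{N!\,(n-r)!}\le\frac{r!\,(5\lambda^2)^r}{n!}.
$$
It follows that $P(\pi\in F)\ge p_r:=\big[8\big(1+r!(5\lambda^2)^r\big)\big]^{-1}$.

Suppose that $P(t/A_n\ge\delta)\ge\delta$ along a subsequence, for some $\delta>0$. By exchangeability and the assumed convergence, $P(|N(0,1)|\ge\delta r/32)\ge\delta p_r$ for every $r$. This is false for large $r$, since $\log(1/p_r)=O(r\log r)$. ∎

**(iii).** Theorem 2 shows that (a) implies (b) and (c). For the converses, suppose that (C1) fails. Then $R$ is unbounded. By Proposition 1 and (3), $\eta(\sqrt n)$ is bounded away from zero along some sequence of integers. Along any such sequence, Proposition 2 and (3) give
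$$
L_n(t)+e_n(t)=O_p(t)\qquad\text{for }t=q(\lambda\sqrt n),\ \lambda\ge1.\tag{11}
$$

*Statement (c) is impossible.* Apply Lemma 2 with center $D_n/(n-1)$ and scale $A_nD_n$. It gives $t=q(10\sqrt n)=o_p(A_nD_n)$. Since $B_n\ge0$, (2) and (11) yield, along the above sequence,
$$P(DDC_n>A_n)\le P(J_n(t)\ne0)+o(1)\le0.01+o(1).$$
This contradicts $P(N(0,1)>1)>0.15$.

*Statement (b) is impossible.* After changing $b_n$, we may assume that $(M_n/D_n-b_n)/a_n\xrightarrow{D}N(0,1)$. By Lemma 2,
$$
q(\lambda\sqrt n)=o_p(a_nD_n)\quad\text{for every }\lambda.\tag{12}
$$
We will show that $M_n\sim b_nS_n$ in probability along a subsequence. This is incompatible with the interaction between two extreme observations. For $y\ge s$, define
$$
\Theta(s,y)=\frac s{\sqrt{\Lambda(s)}}\int_{q(s)}^{q(y)}G^2.
$$

*Part 1. If $\eta(\sqrt n)$ is bounded away from zero along a sequence, then $\Theta(\sqrt n,\varepsilon n)\to\infty$ along it, for each $\varepsilon\in(0,1]$.*

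Suppose that $\Theta(\sqrt n,\varepsilon n)$ is bounded along a subsequence. Take $t=q(\lambda\sqrt n)$ with $\lambda^{-2}<e^{-1/\varepsilon}$. The event
$$\mathcal A=\{\max_iR_i\le q(\varepsilon n),\ J_n(t)=0\}$$
has probability at least $e^{-1/\varepsilon}-\lambda^{-2}-o(1)$. By (3),
$$E[B_n(t)I(\mathcal A)]\le\sqrt{n\Lambda(\sqrt n)}\,\Theta(\sqrt n,\varepsilon n)=O(t).$$
By (11) and (12), $I(\mathcal A)M_n/D_n=o_p(a_n)$. So $M_n/D_n$ lies in deterministic intervals of length $o(a_n)$ with probability bounded away from zero. This contradicts the normal limit.

*Part 2. There is an integer $n_0$ such that, with $n_j=4^jn_0$ and $s_j=\sqrt{n_j}$,*
$$
\Theta(s_j,n_{j-i})\to\infty\quad\text{as }j\to\infty,\text{ for each fixed }i\ge0.\tag{13}
$$

We have $\int_{q(s)}^{q(2s)}G^2\le q(2s)/s^2$. Together with (6), this shows that whenever $\eta(2s)\le1/4$ and $y\ge2s$,
$$
\Theta(2s,y)\ge2\sqrt{\Lambda(s)/\Lambda(2s)}\;\Theta(s,y)-4\eta(2s)\ge\sqrt3\,\Theta(s,y)-1.\tag{14}
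$$
By Part 1, we can choose a large $n_0$ such that $\Theta(\sqrt n,n)\ge4$ both for $n=n_0$ and for every $n\ge n_0$ with $\eta(\sqrt n)>1/4$.

Put $x_j=\Theta(s_j,n_j)$. By (14) and induction, $x_j\ge4$ for all $j$, and $x_j\ge x_{j-1}+1$ whenever $\eta(s_j)\le1/4$. Along the remaining indices, if there are infinitely many, $x_j\to\infty$ by Part 1. This proves (13) for $i=0$.

To pass from $i-1$ to $i$, use Part 1 when $\eta(s_j)>1/4$. Otherwise, use (14) with $s=s_{j-1}$ and $y=n_{j-i}$.

*Part 3. Along $n=n_j$, we have $M_n/(b_nD_n)\to1$ in probability.*

Fix $\varepsilon=4^{-i}$ and $\lambda\ge1$. Put
$$t=q(\lambda\sqrt n),\qquad c=q(\varepsilon n),\qquad \beta=\int_{q(\sqrt n)}^cG^2,\qquad g=(k\wedge c-t)_+.$$
For large $n$ we have $t\le c$, and Lemma 1 gives
$$
\beta\ge Eg(X_1,X_2)\ge\frac1{36}\int_{4t}^{4c}G^2\ge\frac{\beta-4t/n}{36}.
$$
Since $G>1/(\varepsilon n)$ below $c$, we also have $\sup_xEg(x,X)\le\int_t^cG\le\varepsilon n\beta$ and $\sup g\le c-t\le\varepsilon^2n^2\beta$. By (5), $\operatorname{Var}U_n(g)\le8\varepsilon\beta^2$. So, with probability at least $1-8\cdot72^2\varepsilon$,
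$$B_n(t)\ge nU_n(g)\ge n\beta/72-t.$$
On the other hand, (3) and (13) give
$$L_n(t)+e_n(t)=O_p\big(\sqrt{n\Lambda(\sqrt n)}+t\big)=o_p(n\beta)+O_p(t).$$
By (2) and (12), $\limsup P(M_n/D_n>a_n)\le\lambda^{-2}+8\cdot72^2\varepsilon$. This bound can be made arbitrarily small. The normal limit then forces $b_n/a_n\to-\infty$, which proves the claim.

*Part 4. Along a subsequence of $(n_j)$, we have $nm(n)=O(q(n))$.*

Otherwise, $m(n_j)-m(n_{j-1})\le4q(n_j)/n_j=o(m(n_j))$. Then $m(s)=s^{o(1)}$, and $q(s)\le sm(s)$ gives $q(s_j)s_j^{-3/2}\to0$. So there are infinitely many $j$ with $q(s_{j+i})\le2^{3i/2}q(s_j)$ for all $i\ge0$. For these $j$, (4) gives $\Theta(s_j,n_j)=O(\eta(s_j))=O(1)$, contradicting (13).

A finite mean would give $q(n)=o(n)$, so $ER=\infty$. Along this subsequence, we therefore have $q(n)/n\to\infty$. By Part 3 and Proposition 2, we also have
$$
M_n=b_nS_n(1+o_p(1)).\tag{15}
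$$

*Part 5. The contradiction.*

Stay on this subsequence and put $c=q(n)$. Randomizing at an atom if necessary, mark each observation with probability $1/n$, so that marked observations have norm at least $c$ and unmarked ones have norm at most $c$.

Draw a base sample of size $n$ from the unmarked law. Independently, draw $Z_1,Z_2$ from the marked law and two distinct uniform positions. Use the superscript $0$ for the base sample, $l\in\{1,2\}$ for the sample with $Z_l$ substituted at the $l$-th chosen position, and $12$ for the sample with both substitutions.

Each of these samples has the law of the original one conditioned on having exactly zero, one or two marks. These events have probabilities bounded away from zero, so (15) holds for all four samples.

By Part 4, $S^0=O_p(nm(n))=O_p(c)$. With probability tending to one, the chosen positions are interior and non-adjacent. The base observations at and next to them have norms $O_p(1)$. Hence the four values of $W_n$ differ by $O_p(1)$. One substitution changes $nU_n(k)$ by at most $2S^0/(n-1)$. Thus $M^l-M^0=O_p(c/n)$.

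By (15) and $\|Z_l\|\ge c$, we also have $M^l-M^0=b_n\|Z_l\|(1+o_p(1))$. So $b_n\|Z_l\|=O_p(c/n)$, and consequently $b_nS_n=O_p(c/n)$ for all four samples. Since $S^{12}-S^1-S^2+S^0=0$, (15) gives
$$
M^{12}-M^1-M^2+M^0=o_p(c/n).
$$
But in this second difference, all terms of $U_n(k)$ cancel except those joining the two chosen positions. Therefore
$$
M^{12}-M^1-M^2+M^0=-\frac{2k(Z_1,Z_2)}{n-1}+O_p(1).
$$
As $c/n\to\infty$, we get $k(Z_1,Z_2)=o_p(c)$. This contradicts Lemma 1 and completes the proof of (iii).

**(ii).** Condition (C2) implies (C1). So does $T_n\xrightarrow{D}N(0,1)$, by (iii)(c). Under (C1), Theorem 2 shows that $T_n\xrightarrow{D}N(0,1)$ if and only if $\tau_n\to1$. By (8), this means $\Lambda(n)/\Lambda(\sqrt n)\to1$. Since $\Lambda$ is monotone and slowly varying, this is (C2).

**(i).** If $ER<\infty$, then $H$ is bounded, $v_n\to v_\infty=dVar(X)^2/4>0$, and $\delta_n=\Delta/2$. Theorem 2 gives (1).

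Conversely, a non-degenerate normal limit implies (C1), by (iii). Suppose that $ER=\infty$, and let $\Psi(t)=\int_0^tG\to\infty$. By Proposition 1, $xG(x)=o(\sqrt{H(x)})=o(\Psi(x))$. Hence
$$H(t)=2\int_0^txG(x)\,d\Psi(x)=o(\Psi(t)^2).$$
So $v_n\le\Lambda(n)=o(\delta_n^2)$. Theorem 2 then gives $\sqrt n\,DDC_n\to0$ in probability, a contradiction. ∎

### Proof of Theorem 3

Put $t=q(\sqrt n)=n^{1/(2\alpha)+o(1)}$ and $c=q(n)=n^{1/\alpha+o(1)}$. Then $nG(t)^2\to1$ and $nG(c)\to1$. We use Karamata's theorem and the following standard facts (Resnick, 2007, Chapters 2, 6 and 7).

- Given $R>x$, the vector $X/x$ converges in law as $x\to\infty$ to a vector $Z$ with Pareto$(\alpha)$ norm and independent direction of law $\nu$.
- The points $X_i/c$ converge to the Poisson process $\{\xi_j\}$ away from the origin, jointly with $S_n/c\xrightarrow{D}\Sigma_\alpha$. The terms with $R_i\le\varepsilon c$ contribute a mean of $O(\varepsilon^{1-\alpha})$ to $S_n/c$ as $n\to\infty$.

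By Proposition 2, $D_n$ may be replaced by $S_n$.

For independent copies $Z,Z'$, the variable $k(Z,Z')$ is the product of $\|Z\|\wedge\|Z'\|$ and an independent factor. It therefore has no atom at $1$. Hence $\kappa=P(k(Z,Z')>1)$ exists, and it is positive by Lemma 1.

**(i).** Here $\mu=Ek_{12}<\infty$. By (5), $nU_n(k\wedge\lambda t)$ has variance $O(t\sqrt n)=o(t^2)$ for fixed $\lambda$. Also $\limsup_n EB_n(\lambda t)/t=O(\lambda^{1-2\alpha})$. Letting $\lambda\to\infty$ gives $n(U_n(k)-\mu)=o_p(t)$. Thus
$$M_n=\sum_{i<n}(k_{i,i+1}-\mu)+o_p(t).$$

We use the Poisson approximation of Arratia et al. (1989, Theorem 2). Suppose each event in a finite family is independent of the family of events outside its neighborhood. Then the indicators are within total variation distance $O(\rho_1+\rho_2)$ of independent Poisson variables with the same means. Here $\rho_1$ sums the products of probabilities over neighboring pairs, and $\rho_2$ sums the joint probabilities over distinct neighboring pairs.

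Apply this to the events that $k_{i,i+1}/t$ or $R_i/c$ falls in one of finitely many disjoint intervals of $(\varepsilon,\infty)$. Call two events neighbors if they involve a common observation. Each event has probability $O(1/n)$ and boundedly many neighbors. Two distinct neighbors have joint probability at most $G(\varepsilon t)^3+G(\varepsilon t)G(\varepsilon c)=O(n^{-3/2})$. So $\rho_1+\rho_2\to0$.

The points $\{k_{i,i+1}/t\}$ and $\{R_i/c\}$ therefore converge to independent Poisson processes, whose mean measures have tails $\kappa x^{-2\alpha}$ and $x^{-\alpha}$. By Karamata's theorem,
$$\frac nt E[k_{12}I(k_{12}>\varepsilon t)]\to\int_\varepsilon^\infty2\alpha\kappa x^{-2\alpha}dx.$$
By 1-dependence, the sum of the terms $k_{i,i+1}/t\le\varepsilon$ has variance $O(\varepsilon^{2-2\alpha})$ as $n\to\infty$. Letting $\varepsilon\to0$ gives $(M_n/t,S_n/c)\xrightarrow{D}(\zeta,\Sigma_\alpha)$ with independent components. Since $1/n=o(t/c)$, (i) follows from (2).

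**(ii).** Now $xG(x)^2$ is slowly varying. Integrating $G^2$ over $[t,\lambda t]$ and over $[c/\lambda,c]$, with $\lambda$ arbitrarily large, shows that
$$t=o(n\beta_n),\qquad c=o(n^2\beta_n).$$
For fixed $\lambda$, the kernel $g=(k\wedge\lambda c-\lambda t)_+$ therefore has mean asymptotic to $\beta_n$. By (5), $\operatorname{Var}U_n(g)=O(\beta_nc/n^2)=o(\beta_n^2)$.

Outside an event of probability at most $\lambda^{-1}+\lambda^{-1/2}+o(1)$, we have $J_n(\lambda t)=0$ and $B_n(\lambda t)=nU_n(g)$. Moreover, $L_n(\lambda t)+e_n(\lambda t)=O_p(\sqrt{nH(\lambda t)})=O_p(t)$. Hence $M_n/(n\beta_n)\to-1$ in probability.

Since $1/n=o(n\beta_n/c)$, the limit in (ii) is $-1/\Sigma_{1/2}$. The Laplace transform of $\Sigma_{1/2}$ is $e^{-\sqrt{\pi u}}$, which is also that of $\pi/(2\chi_1^2)$.

**(iii).** We have $n\int_0^{\lambda t}G^2=O(t)$ and $nG(\lambda t)^2\to\lambda^{-2\alpha}$. Thus $W_n=O_p(t)=o_p(c/n)$.

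The pairs with $R_i\wedge R_j\le\varepsilon c$ contribute to $c^{-1}\sum_{i\ne j}k_{ij}$ a mean of at most $n^2c^{-1}\int_0^{\varepsilon c}G^2$. This tends to $\varepsilon^{1-2\alpha}/(1-2\alpha)$. Also, $\sum_{i\neq j}k(\xi_i,\xi_j)\le2\sum_jj\Gamma_j^{-1/\alpha}<\infty$ almost surely. The point process convergence and the continuity and homogeneity of $k$ now give
$$
\frac1c\Big(S_n,\ \sum_{i\ne j}k_{ij}\Big)\xrightarrow{D}\Big(\Sigma_\alpha,\ \sum_{i\ne j}k(\xi_i,\xi_j)\Big).
$$
Then (iii) follows from (2).

Finally, $\sqrt n\,DDC_n\to0$ in probability in each case, because the three rates are $n^{-1/(2\alpha)+o(1)}$, $n^{-1+o(1)}$ and $n^{-1}$. Since $\bar k_j\le S_n/n$,
$$n\mathcal V_n\ge\max_j|\tilde d_{jj}|\ge2\big(\max_jR_j-2S_n/n\big).$$
As $\max_jR_j/c\xrightarrow{D}\Gamma_1^{-1/\alpha}$ and $\hat\Delta_n=O_p(c/n)$, we get $\hat\Delta_n/\mathcal V_n=O_p(1)$. Thus $T_n\to0$ in probability. ∎

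## References

Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 9–25.

Chao, C.-C., Zhao, L., Liang, W.-Q. (1996). Estimating the error of a permutational central limit theorem. *Probab. Engrg. Inform. Sci.* 10.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

Davis, R., Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14, 533–558.

Deb, N., Ghosal, P., Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

Gao, M., Li, Q. (2024). A family of Chatterjee's correlation coefficients and their properties. arXiv:2403.17670.

Janson, S. (2019). On distance covariance in metric and Hilbert spaces. arXiv:1910.13358.

Janson, S. (2021). A central limit theorem for m-dependent variables. arXiv:2108.12263.

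Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.

Lin, Z., Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

Liu, S., Shao, Q.-M., Xu, J. (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

Liu, Y., Shang, P. (2025). Differential distance correlation and its applications. arXiv:2507.00524.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41, 3284–3305, and errata.

Orey, S. (1958). A central limit theorem for m-dependent random variables. *Duke Math. J.* 25, 543–546.

Resnick, S. (2007). *Heavy-Tail Phenomena.* Springer.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41, 2263–2291.

Székely, G. J., Rizzo, M. L., Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.
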